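\documentclass[11pt,a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Sharp Stepsize Thresholds for Ghost Stochastic Approximation with Multilevel Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghost stochastic approximation handles expectation constraints with an
unbiased multilevel estimate of a quadratic-programming direction. At an
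active noisy constraint this estimate can have infinite variance, and the
existing convergence theory does not apply. We analyze the uncapped method
with stepsizes proportional to $k^{-p}$, $0<p\le1$, and level probabilities
proportional to $2^{-a\ell}$, $a>1$. For a coefficient oracle with locally
bounded variance, we prove local convergence to strict local minimizers that
are isolated KKT points. The condition is $p>1-1/(4a)$ under the
Mangasarian--Fromovitz qualification and $p>1-1/(2a)$ under linear
independence. Counterexamples show that both thresholds are exact. We then
settle the scalar Gaussian problem that was introduced to exhibit the infinite
variance. There the iterates converge almost surely if
$p>(4a^2-2a)/(4a^2+1)$ and are almost surely unbounded otherwise. On that
strongly convex problem, all Robbins--Monro exponents $1/2<p\le1$ are
admissible exactly when $a\le(1+\sqrt2)/2$.
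\end{abstract}

\section{Introduction}

This paper concerns the expectation-constrained program
\begin{equation}\label{eq:prob}
 \min_{x\in\RR^n}F(x)=\EE f(x,\zeta)
 \quad\text{subject to}\quad
 C_i(x)=\EE c_i(x,\zeta)\le0,\quad i=1,\ldots,m,
\end{equation}
with smooth, possibly nonconvex data. The method of Choudhary, Facchinei,
Kungurtsev, Lampariello, and Scutari~\cite{source} moves along an unbiased
estimate of the solution of a relaxed quadratic subproblem. To remove the
sampling bias, it draws a level $\ell$ with probability proportional to
$2^{-a\ell}$ and computes a correction from $2^{\ell+1}$ samples. The
expected sampling cost is finite when $a>1$.

The convergence theorem in~\cite{source} allows all Robbins--Monro stepsizes
but needs a direction of bounded variance. That property is derived from an
additional antithetic rate condition \cite[Assumption~4.1]{source}. The
condition already fails for
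\begin{equation}\label{eq:scalar}
 \min_{x\in\RR}\tfrac12(x-1)^2
 \quad\text{subject to}\quad\EE[x+\zeta]\le0,
 \qquad\zeta\sim\mathcal N(0,1).
\end{equation}
At the solution of~\eqref{eq:scalar}, every level law of finite expected cost
gives infinite variance \cite[Example~4.8]{source}. This leaves open whether
the algorithm converges on~\eqref{eq:scalar}, and how much of the general
theory survives without the rate condition.

The estimator comes from randomized multilevel debiasing~\cite{rg,bg}, and
the value $a=3/2$ is the one recommended in~\cite{bg} for smooth functions of
a mean. For Lipschitz functions, finite expected cost is known to be
compatible with moments of order less than two~\cite{sw}. Stochastic
approximation under such moments goes back to~\cite{kras}, and a recent
treatment with counterexamples is~\cite{nguyen}. Those results take the
moment order of the noise as given. Truncated multilevel gradients are
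studied in~\cite{godichon}. In nested simulation, the corrections at a kink
decay faster when the argument has a bounded density~\cite{bhr,gg}. We use
the same effect, but here the argument is the iterate, and its distribution
is produced by the heavy-tailed corrections themselves.

Our results for stepsizes proportional to $k^{-p}$, $0<p\le1$, are as
follows. The first two rows concern local convergence to every strict local
minimizer that is an isolated Karush--Kuhn--Tucker (KKT) point.
\begin{center}
\begin{tabular}{llc}
\toprule
Setting & Necessary and sufficient & $a=3/2$\\
\midrule
Mangasarian--Fromovitz (MFCQ) & $p>1-1/(4a)$ & $p>5/6$\\
Linear independence (LICQ) & $p>1-1/(2a)$ & $p>2/3$\\
Problem~\eqref{eq:scalar}, from any start & $p>(4a^2-2a)/(4a^2+1)$ & $p>3/5$\\
\bottomrule
\end{tabular}
\end{center}

The first contribution consists of the first two rows. With a stronger
summability condition on the stepsizes, the conclusions of~\cite{source} hold
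without the rate condition, and local convergence needs no boundedness
assumption. Two examples show that the exponents for local convergence cannot
be lowered. One of them is a fixed polynomial problem in three variables. It
defeats every $p\le3/4$ for every level law that has finite expected cost and
successive ratios bounded by a constant less than one.

The second contribution is the last row. Infinite variance at the solution
does not decide convergence, because the iterate is seldom close enough to
the kink to produce a large correction. At stepsize $\gamma$, we show that
the iterate is spread over a distance of order $\gamma^{1/(2a)}$. Jumps of
order one come from the much smaller distance $\gamma^{1/(2a-1)}$. Upper and
lower bounds for the visits to this smaller region give the threshold.

All thresholds refer to the uncapped estimator with exact solves. The third is
proved for problem~\eqref{eq:scalar} only. The examples fall outside the
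finite-variance hypothesis of~\cite{source} and do not contradict its theorem.

Section~\ref{s:dir} bounds the tails of the direction, and
Section~\ref{s:conv} proves convergence. Section~\ref{s:sharp} gives the two
counterexamples. Section~\ref{s:kink} treats problem~\eqref{eq:scalar}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $b_+=\max\{b,0\}$, and $|I|$ for
the length of an interval. The letters $c$ and $K$ denote positive constants
that may change between occurrences and do not depend on the iteration or the
level. The relation $\asymp$ means comparability up to such constants. We set
$\eta_\ell=2^{-\ell/2}$ and $t_{i,j}=\sum_{k=i}^{j-1}\gamma_k$.

\section{Sampled directions and regularity}\label{s:dir}

We recall the construction of~\cite{source}. Fix $0<\lambda<1$ and
$0<\rho<\beta$. For coefficients $z=(g,b,A,Q)$ with $Q\succ0$, let
\begin{align*}
 \kappa_z&=(1-\lambda)\max_i(b_i)_+
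   +\lambda\min_{\|v\|_\infty\le\rho}\max_i(b_i+A_i^Tv)_+,\\
 T(z)&=\arg\min\bigl\{g^Td+\tfrac12d^TQd:\
    \|d\|_\infty\le\beta,\ b_i+A_i^Td\le\kappa_z\text{ for all }i\bigr\}.
\end{align*}
A minimizer $v$ in the first line is feasible in the second, so $T$ is well
defined and bounded. The map $z\mapsto\kappa_z$ is Lipschitz.

\begin{assumption}[Data and oracle]\label{as:data}
The gradients of $F$ and $C_i$ are locally Lipschitz on $\RR^n$. The symmetric
matrix $H(x)$ is continuous and positive definite. An oracle call at $x$
returns a fresh independent copy of $Z_x=(g_x,b_x,A_x,Q_x)$, whose law depends
measurably on $x$. It satisfies $Q_x\succ0$ and
\[
 \EE Z_x=z_x:=(\nabla F(x),C(x),\nabla C(x),H(x)),
\]
and $\EE\|Z_x-z_x\|^2$ is bounded on compact sets.
\end{assumption}

This assumption is in force throughout. The population direction is
$d(x)=T(z_x)$, and the violation is $\phi(x)=\max_i(C_i(x))_+$. The extended
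MFCQ (eMFCQ) holds at $x$ if some $v$ satisfies $\nabla C_i(x)^Tv<0$ whenever
$C_i(x)=\phi(x)$. It holds near any feasible point satisfying MFCQ.

Let $\bar Z^O$ and $\bar Z^E$ be independent averages of $2^\ell$ calls each,
and set
\[
 \Delta_\ell(x)=T\Bigl(\frac{\bar Z^O+\bar Z^E}2\Bigr)
      -\frac{T(\bar Z^O)+T(\bar Z^E)}2.
\]
With one further call $Z_x$ and an independent level $L$ of law $(\pi_\ell)$,
the direction and the update are
\begin{equation}\label{eq:alg}
 \widetilde d(x)=T(Z_x)+\frac{\Delta_L(x)}{\pi_L},
 \qquad x_{k+1}=x_k+\gamma_k\widetilde d_k(x_k).
\end{equation}
Each step uses fresh randomness, and $\FF_k$ is the history before step $k$.
A run starts at a deterministic point and index. Unless another law is
specified,
\[
 \pi_\ell=(1-2^{-a})2^{-a\ell}\asymp\eta_\ell^{2a},\qquad a>1.
\]
We always assume $0<\gamma_k\le1$, $\gamma_k\to0$, and $\sum_k\gamma_k=\infty$.
\emph{Power stepsizes} are $\gamma_k=\gamma_1k^{-p}$ with $0<p\le1$.

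The next estimates are of a standard type; compare \cite{fkls,hager}. We give
proofs that include the sampled relaxation.

\begin{lemma}[Modulus of the step map]\label{lem:modulus}
The inequality
\begin{equation}\label{eq:modulus}
 \|T(z)-d(x)\|\le K\|z-z_x\|^\theta\qquad\text{for all $z$ and all }x\in\chi
\end{equation}
holds with $\theta=1/2$ if eMFCQ holds on the compact set $\chi$. It holds
with $\theta=1$ if $\chi$ is a sufficiently small ball around a KKT point
satisfying LICQ.
\end{lemma}
\begin{proof}
Since $T$ is bounded, we may assume that $\epsilon=\|z-z_x\|$ is small.
By \cite[Lemma~2.3]{source}, there is $s_0>0$ such that, for each $x\in\chi$,
some $v$ in the box satisfies every population row with slack $s_0$. On the
box, the objectives and the functions $b_i+A_i^Td-\kappa_z$ of the two
subproblems differ by at most $K_1\epsilon$. Put $t=K_1\epsilon/s_0$. Then
$(1-t)d(x)+tv$ is feasible for $z$, and $d'=(1-t)T(z)+tv$ is feasible for
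$z_x$. Optimality of $T(z)$ shows that $d'$ is $K\epsilon$-optimal for $z_x$.
Strong convexity gives $\|d'-d(x)\|^2\le K\epsilon$, which proves the first
claim.

Now let $x^*$ be a KKT point satisfying LICQ, so that $d(x^*)=0$. By the first
claim, $T(z)$ is small for $z$ near $z_{x^*}$. The box and the rows inactive
at $x^*$ can therefore be discarded. For the remaining rows, with slack
vector $\sigma$, the optimality conditions are $g+Qd+A\mu=0$ and
$0\le\mu\perp\sigma\ge0$. Here $A$ has uniformly full column rank, so $\mu$
is bounded. Subtracting the conditions for $z$ and $z_x$ gives
\[
 Q\,\delta d+A\,\delta\mu=O(\epsilon),\qquad
 \delta\sigma=-A^T\delta d+O(\epsilon),\qquad
 \delta\mu^T\delta\sigma\le0.
\]
Hence $\|\delta\mu\|\le K(\epsilon+\|\delta d\|)$ and
$\|\delta d\|^2\le K\epsilon(\|\delta d\|+\|\delta\mu\|)$. It follows that
$\|\delta d\|\le K\epsilon$.
\end{proof}

\begin{lemma}[Unbiasedness and tails]\label{lem:tail}
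Suppose~\eqref{eq:modulus} holds on a compact set $\chi$, with
$\theta\in\{1/2,1\}$. Let $\alpha=2a/(2a-\theta)\in(1,2)$. Then, for
$x\in\chi$ and $t>0$,
\begin{equation}\label{eq:tail}
 \EE\widetilde d(x)=d(x),\qquad
 \PP(\|\widetilde d(x)\|>t)\le Kt^{-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
For an average $\bar Z$ of $2^\ell$ calls, Jensen's inequality gives
$\EE\|T(\bar Z)-d(x)\|^2\le K2^{-\theta\ell}$. Thus
$\EE\|\Delta_\ell\|^2\le K2^{-\theta\ell}$ and
$\sum_\ell\EE\|\Delta_\ell\|<\infty$. The means of the corrections telescope,
which proves unbiasedness. For $t\ge1$, choose $J$ with
$2^{(a-\theta/2)J}\asymp t$. Chebyshev's inequality below level $J$ gives
\[
 \PP\Bigl(\frac{\|\Delta_L\|}{\pi_L}>t\Bigr)
 \le\frac K{t^2}\sum_{\ell<J}2^{(a-\theta)\ell}+\sum_{\ell\ge J}\pi_\ell
 \le K2^{-aJ}\le Kt^{-\alpha}.
\]
The term $T(Z_x)$ is bounded, so~\eqref{eq:tail} follows.
\end{proof}

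\section{Convergence without the antithetic rate condition}\label{s:conv}

\subsection{Auxiliary lemmas}

Put $M_k=\widetilde d_k(x_k)-d(x_k)$. The \emph{error series} are
\[
 \sum_k\gamma_kM_k,\quad
 \sum_k\gamma_k\nabla F(x_k)^TM_k,\quad
 \sum_k\gamma_k\nabla C(x_k)^TM_k,\quad
 \sum_k\|x_{k+1}-x_k\|^2.
\]
The proofs of Lemma~3.6 and Theorem~3.8 in~\cite{source} use the noise only
through these series. We quote their deterministic content.

\begin{lemma}[Pathwise descent~\cite{source}]\label{lem:path}
Let eMFCQ hold on a closed ball $\chi$.
\begin{enumerate}
\item For every sufficiently large $\Lambda$, there is a continuous $D\ge0$
on $\chi$, vanishing exactly at the KKT points, such that $W=F+\Lambda\phi$
has the following property. If $x_i,\ldots,x_j\in\chi$, and all sums of
consecutive terms of the error series within $[i,j)$ have norm at most
$\omega$, then
\begin{equation}\label{eq:descent}
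 W(x_j)-W(x_i)\le-\sum_{k=i}^{j-1}\gamma_kD(x_k)+K\omega(1+t_{i,j}).
\end{equation}
\item If the iterates stay in $\chi$ and the error series converge, then
$\phi(x_k)\to0$ and $\liminf_k\|d(x_k)\|=0$. If the objective values at KKT
points in $\chi$ contain no nondegenerate interval, then also $d(x_k)\to0$
and every accumulation point is a KKT point.
\end{enumerate}
\end{lemma}

\begin{lemma}[Error series with heavy tails]\label{lem:series}
Suppose~\eqref{eq:tail} holds on a closed ball $\chi$, with $1<\alpha<2$ and
$\sum_k\gamma_k^\alpha<\infty$. Multiply the terms of the error series by
$\one\{x_k\in\chi\}$. The resulting series converge almost surely. The suprema
of the norms of their partial sums tend to zero in probability as the
starting index tends to infinity, uniformly in the starting point.
\end{lemma}
\begin{proof}
The variables $Y_k=\gamma_kM_k\one\{x_k\in\chi\}$ are martingale differences
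with $\PP(\|Y_k\|>t\mid\FF_k)\le K\gamma_k^\alpha t^{-\alpha}$. Let $Y_k'$ be
$Y_k\one\{\|Y_k\|\le1\}$ minus its conditional mean. Integrating the tail
bounds gives
\[
 \EE\|Y_k'\|^2+\EE\|Y_k-Y_k'\|
 +\EE\bigl[\min\{1,\|x_{k+1}-x_k\|^2\}\one\{x_k\in\chi\}\bigr]
 \le K\gamma_k^\alpha.
\]
The gradients are $\FF_k$-measurable and bounded on $\chi$. Apply martingale
convergence and Doob's inequality to the sums formed from $Y_k'$, and
Tonelli's theorem and Markov's inequality to the other terms.
\end{proof}

\subsection{Feasibility, stationarity, and local convergence}

\begin{definition}[Attracting point]
A point $x^*$ is \emph{attracting} if, for every neighborhood $\mathcal U$ of
$x^*$, the probability that the run stays in $\mathcal U$ and converges to
$x^*$ tends to one as the starting point tends to $x^*$ and the starting
index tends to infinity.
\end{definition}

\begin{theorem}[Sufficient stepsize conditions]\label{th:conv}
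Suppose Assumption~\ref{as:data} holds.
\begin{enumerate}
\item Let eMFCQ hold on $\RR^n$ and let $\sum_k\gamma_k^{4a/(4a-1)}<\infty$.
Almost surely on the event that the run is bounded, $\phi(x_k)\to0$ and
$\liminf_k\|d(x_k)\|=0$. If the objective values at KKT points contain no
nondegenerate interval, then on that event also $d(x_k)\to0$ and every
accumulation point is a KKT point.
\item Let $x^*$ be a strict local minimizer and an isolated KKT point. If
MFCQ holds at $x^*$ and $\sum_k\gamma_k^{4a/(4a-1)}<\infty$, then $x^*$ is
attracting. If LICQ holds at $x^*$, the condition
$\sum_k\gamma_k^{2a/(2a-1)}<\infty$ suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemmas~\ref{lem:modulus}, \ref{lem:tail},
\ref{lem:series}, and~\ref{lem:path} on each ball of integer radius.

For the second part, take a ball $\chi\subset\mathcal U$ centered at $x^*$ on
which these lemmas apply and which contains no other KKT point. Under MFCQ, a
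strict local minimizer locally minimizes $F+\Lambda\phi$ for large
$\Lambda$~\cite{hm}. After increasing $\Lambda$, shrinking $\chi$, and
subtracting a constant, we have $W>0=W(x^*)$ on $\chi\setminus\{x^*\}$.
Choose $h>0$ so that $\chi'=\{x\in\chi:W(x)\le2h\}$ lies in the concentric
ball of half the radius. There is $D_0>0$ with $D\ge D_0$ wherever $W\ge h/2$
in $\chi$.

Start in $\chi$ with $W\le h$. Work on the event that all consecutive sums in
Lemma~\ref{lem:series} have norm at most $\omega$. For fixed $\omega$, its
probability tends to one with the starting index. On this event, steps from
$\chi$ have length at most $\sqrt\omega$.

Suppose $x_j$ is the first iterate outside $\chi'$, and let $i<j$ be the last
index with $W(x_i)\le h$. For small $\omega$, we have $x_j\in\chi$ and
$W(x_i)\ge h/2$. Then~\eqref{eq:descent} gives
$h\le-(D_0-K\omega)t_{i,j}+K\omega$, which is false for small $\omega$. Hence
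the run stays in $\chi$, and Lemma~\ref{lem:path} gives $x_k\to x^*$.
\end{proof}

\section{Why smaller exponents do not suffice}\label{s:sharp}

We show that both conditions in the second part of Theorem~\ref{th:conv} are
sharp. From now on, as in \cite[Example~4.8]{source}, we take $\beta=2$,
$\rho=1/2$, $Q_x=I$, and any $\lambda\in(0,1)$. Each oracle call involves one
standard normal scalar $\zeta$. Its two half-sample means at level $\ell$ are
$\eta_\ell U$ and $\eta_\ell V$, with $U,V$ independent and standard normal.
The letter $n$ now denotes an iteration index.

We repeatedly use the conditional Borel--Cantelli lemma~\cite{durrett}: events
$B_k\in\FF_{k+1}$ occur infinitely often almost surely on
$\{\sum_k\PP(B_k\mid\FF_k)=\infty\}$.

\subsection{One constraint}

\begin{example}[Sharpness under LICQ]\label{ex:licq}
Let $F(x)=x^2/2$ for $x\le0$ and $F(x)=\lambda x^2/2$ for $x>0$. Take
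$f(x,\zeta)=F(x)+x\zeta$ and the deterministic constraint $x\le0$. The origin
is the unique minimizer and the only KKT point, and LICQ holds there.

For $|x|\le1/2$ and a sample mean $|\bar\zeta|\le1$, the sampled step is
$-F'(x)-\bar\zeta_+$. Thus $\Delta_\ell\ge\eta_\ell/2$ when $\ell\ge2$,
$U\in[1,2]$, and $V\in[-2,-1]$. Let $\ell$ be the least level with
$\gamma_k\eta_\ell/\pi_\ell\ge4$, so that
$\pi_\ell\asymp\gamma_k^{2a/(2a-1)}$. For large $k$,
\[
 \PP(|x_{k+1}-x_k|\ge1\mid\FF_k)\ge c\gamma_k^{2a/(2a-1)}
 \quad\text{on }\{|x_k|\le1/2\}.
\]
Consequently, if $\sum_k\gamma_k^{2a/(2a-1)}=\infty$, then $\PP(x_k\to0)=0$
from every start.
\end{example}

\subsection{Two constraints whose gradients merge}

Write $x=(y,w,s)\in\RR^3$ and consider
\begin{equation}\label{eq:poly}
 F(x)=-y+\frac{w^2}2+\frac{s^6}6,\qquad
 c_\pm(x,\zeta)=y\pm(s^4w+\zeta).
\end{equation}
The direction $(-1,0,0)$ verifies eMFCQ everywhere. Feasibility means
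$y\le-s^4|w|$, so the origin is the unique global minimizer. It is also the
only KKT point. Indeed, multiplying the stationarity equation for $w$ by $w$
gives $w^2+s^4|w|=0$, and then $s=y=0$.

The variable $s$ controls the angle between the two constraint gradients. We
will show that $\gamma_ks_k^4\asymp1/k$ along a run that stays near the
origin, and that jumps of fixed size then keep occurring. We allow any
positive level law such that, for some $a\ge1$ and $\vartheta<1$,
\begin{equation}\label{eq:law}
 \pi_\ell\le K2^{-a\ell},\qquad\pi_{\ell+1}\le\vartheta\pi_\ell.
\end{equation}

\begin{lemma}[Weighted sums of multilevel estimates]\label{lem:weak}
Assume~\eqref{eq:law}. Let $\xi_k$ be the estimator in~\eqref{eq:alg} with $T$
replaced by an $\FF_k$-measurable scalar function of absolute value at most
$2$. Let $h_k$ be $\FF_k$-measurable, with $\sum_k|h_k|\le S$ for a constant
$S$. Then, for $u>0$,
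\[
 \PP\Bigl(\sup_j\Bigl|\sum_{k\le j}h_k\xi_k\Bigr|>u
 \ \text{ or }\ \sum_kh_k^2\xi_k^2>u^2\Bigr)\le\frac{KS}u.
\]
\end{lemma}
\begin{proof}
By scaling, take $u=1$; we may also assume $S\le1/4$. Obtain $\xi_k'$ from
$\xi_k$ by dropping the correction when $\pi_L<|h_k|$. For $h_k\ne0$,
condition~\eqref{eq:law} and the telescoping of the means give
\[
 \PP(\xi_k'\ne\xi_k\mid\FF_k)\le K|h_k|,\qquad
 |\EE[\xi_k'\mid\FF_k]|\le2,\qquad
 \EE[(\xi_k')^2\mid\FF_k]\le K/|h_k|.
\]
The two weighted sequences therefore agree with probability at least $1-KS$.
The conditional means of $h_k\xi_k'$ have total absolute value at most $1/2$,
and $\EE\sum_k(h_k\xi_k')^2\le KS$. Doob's and Markov's inequalities finish
the proof.
\end{proof}

\begin{theorem}[Sharpness under MFCQ]\label{th:mfcq}
Apply~\eqref{eq:alg} to~\eqref{eq:poly}, with a level law
satisfying~\eqref{eq:law} and power stepsizes with $p\le1-1/(4a)$. There is a
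neighborhood $\mathcal U$ of the origin such that, for every starting index
$n$ and every $x_n\in\mathcal U$ with $s_n\ne0$,
\begin{equation}\label{eq:fail}
 \PP(x_k\in\mathcal U\text{ for all }k\ge n,\text{ and }x_k\to0)
 \le K|s_n|^{1/2}.
\end{equation}
In particular, the origin is not attracting. From any start, the probability
of converging to it without landing exactly on the plane $s=0$ is zero.
\end{theorem}
\begin{proof}
Let $\mathcal U\subset[-1,1]^3$ be a sufficiently small cube around the origin.

\paragraph{The sampled step.}
For $x\in\mathcal U$ with $s\ne0$, put $g=(w,s^5)$, $v=(s^4,4s^3w)$, and
$b=s^4w+\bar\zeta$. Write the step as $(d_y,d')$ and omit the box for the
moment. The constraints read $y+d_y+|b+v^Td'|\le\kappa_z$. Let $\mu$ and $\xi$
be the sum and the difference of the two multipliers. Then
\[
 d_y=1-\mu,\qquad d'=-g-\xi v,\qquad|\xi|\le\mu.
\]
The definition of $\kappa_z$ gives
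$-\frac12(1+\|v\|_1)\le\kappa_z-y-|b|\le|y|$. Hence $\mu=0$ is infeasible, and
the constraint holds with equality. Since
$|v^Td'|\le\|v\|(\|g\|+\mu\|v\|)$, we obtain $0.9\le\mu\le1.6$ for small
$\mathcal U$, whatever the value of $\bar\zeta$. The box is therefore
inactive. Moreover, for a constant $K_0$,
\begin{equation}\label{eq:sign}
 \xi=\mu\operatorname{sgn}\bar\zeta
 \quad\text{if }|\bar\zeta|>K_0(s^4+|w|)^2.
\end{equation}

Let $\xi_k$ be the multilevel estimate formed from $\xi$, and put
$\delta_k=s_k^4$. While $x_k\in\mathcal U$,
\begin{equation}\label{eq:ws}
\begin{aligned}
 w_{k+1}&=(1-\gamma_k)w_k-\gamma_k\delta_k\xi_k,\\
 s_{k+1}&=s_k(1-\gamma_k\delta_k-e_k),\qquad e_k=4\gamma_ks_k^2w_k\xi_k.
\end{aligned}
\end{equation}
Define $\bar\delta_k=(\delta_n^{-1}+4t_{n,k})^{-1}$. Let $\tau$ be the first
index at which $x_k\notin\mathcal U$ or
$\delta_k\notin[\bar\delta_k/2,2\bar\delta_k]$.

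\paragraph{The size of $w_k$.}
Set $G_{j,k}=\prod_{i=j}^{k-1}(1-\gamma_i)$. For $\delta_n\le1/8$ we have
$(2-\gamma_k)\bar\delta_k\le2\bar\delta_{k+1}$, so induction gives
$\sum_{j=n}^{k-1}G_{j+1,k}\gamma_j\bar\delta_j\le2\bar\delta_k$. Solve the
first recursion in~\eqref{eq:ws} and apply Lemma~\ref{lem:weak} with weights
$G_{j+1,k}\gamma_j\delta_j\one\{j<\tau\}$. This yields
\begin{equation}\label{eq:wtail}
 \PP(k<\tau,\ |w_k-G_{n,k}w_n|>u)\le K\bar\delta_k/u.
\end{equation}
Integration over $0<u\le2$ gives
$\EE[|w_k|\one\{k<\tau\}]\le G_{n,k}+K\bar\delta_k^{3/4}$. Therefore
\begin{equation}\label{eq:weights}
 \EE\sum_{n\le k<\tau}4\gamma_ks_k^2|w_k|
 \le K\delta_n^{1/2}+K\sum_{k\ge n}\gamma_k\bar\delta_k^{5/4}\le K|s_n|.
\end{equation}

\paragraph{The size of $s_k$.}
Fix a small constant $u>0$. By~\eqref{eq:weights}, the sum on its left exceeds
$|s_n|^{1/2}$ with probability at most $K|s_n|^{1/2}$. Apply
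Lemma~\ref{lem:weak} to the $e_k$, stopping just before that sum exceeds
$|s_n|^{1/2}$. Outside an event of probability $K|s_n|^{1/2}$, all partial
sums of $(e_k)_{n\le k<\tau}$ are at most $u$ in absolute value, and
$\sum_{n\le k<\tau}e_k^2\le u^2$.

In that case $P_k=\prod_{j=n}^{k-1}(1-e_j)^4$ equals $1+O(u)$ for $k\le\tau$.
For $k<\tau$, equation~\eqref{eq:ws} gives
\[
 \frac{P_{k+1}}{\delta_{k+1}}
 =\frac{P_k}{\delta_k}\Bigl(1-\frac{\gamma_k\delta_k}{1-e_k}\Bigr)^{-4}
 =\frac{P_k}{\delta_k}+4\gamma_k\bigl(1+O(u+\delta_n)\bigr).
\]
Thus $\delta_k=(1+O(u+\delta_n))\bar\delta_k$ for $k\le\tau$, and $\tau$ can
be finite only through an exit from $\mathcal U$. To prove~\eqref{eq:fail},
it remains to exclude convergence on $\{\tau=\infty\}$.

\paragraph{Recurring jumps.}
Since $p<1$, we have $\bar\delta_k\asymp k^{p-1}$ and
$\gamma_k\bar\delta_k\asymp1/k$ for large $k$. The assumption on $p$ gives
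$\bar\delta_k^2\le Kk^{-1/(2a)}$. Fix $A\ge2$. By~\eqref{eq:law}, we can
choose $B\ge1$ so that, for all large $\ell$,
\[
 K_0(2+A)^2\bar\delta_k^2<\eta_\ell
 \quad\text{for }k\in\mathcal K_\ell:=[B/\pi_\ell,\,2B/\pi_\ell].
\]
Suppose $k\in\mathcal K_\ell$, $k<\tau$, and $|w_k|\le A\bar\delta_k$.
Consider the event $L=\ell$, $U\ge4$, $-2\le V\le-1$, whose conditional
probability is $c\pi_\ell$. By~\eqref{eq:sign}, the antithetic difference of
$\xi$ on this event is at least $0.9-(1.6-0.9)/2=0.55$. For large $\ell$, it
follows that $\xi_k\ge1/(2\pi_\ell)$ and
\begin{equation}\label{eq:jump}
 |w_{k+1}-(1-\gamma_k)w_k|\ge\frac c{k\pi_\ell}\ge\frac c{2B}.
\end{equation}

Call $\mathcal K_\ell$ good if $|w_k|\le A\bar\delta_k$ for at least half of
its indices. Since $G_{n,k}\le e^{-t_{n,k}}\le\bar\delta_k$ for large $k$,
inequality~\eqref{eq:wtail} and Markov's inequality give
$\PP(\tau=\infty,\ \mathcal K_\ell\text{ not good})\le K/A$ for large $\ell$.
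By Fatou's lemma, the event that $\tau=\infty$ and only finitely many blocks
are good has probability at most $K/A$.

Each good block contributes a fixed positive amount to the sum of the
conditional probabilities of~\eqref{eq:jump}. Infinitely many good blocks
thus force infinitely many such jumps, which excludes $w_k\to0$. Letting
$A\to\infty$ proves~\eqref{eq:fail}.

Finally, a run that converges to zero and avoids $s=0$ eventually stays in
$\mathcal U$ with $0<|s_k|\le\epsilon$. The Markov property,
\eqref{eq:fail}, and Fatou's lemma bound the probability of such runs by
$K\sqrt\epsilon$ for every $\epsilon>0$.
\end{proof}

\begin{remark}[The exponent $3/4$]
Finite expected cost implies $\pi_\ell\le K2^{-\ell}$. With $a=1$,
Theorem~\ref{th:mfcq} therefore excludes $p\le3/4$ for every finite-cost law
with $\sup_\ell\pi_{\ell+1}/\pi_\ell<1$. Every $p>3/4$ is covered by
Theorem~\ref{th:conv} when $a>1$ is close enough to one. The minimizer
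of~\eqref{eq:poly} is degenerate in $s$, and we make no sharpness claim for
this threshold under second-order sufficient conditions.
\end{remark}

\section{The kink at the feasibility boundary}\label{s:kink}

We turn to problem~\eqref{eq:scalar}, with the geometric level law and power
stepsizes. Put
\begin{equation}\label{eq:exponents}
 r_k=\gamma_k^{1/(2a)},\qquad q=\frac{2a+1}{2a-1},\qquad
 p_*=\frac{4a^2-2a}{4a^2+1}.
\end{equation}
Then $1<q<3$, $2/5<p_*<1$, and
\begin{equation}\label{eq:identity}
 \frac1{p_*}=1+\frac q{2a}=q-\frac1{2a}.
\end{equation}

\subsection{Auxiliary lemmas}

For a sample mean $\zeta$, the step is
\begin{align*}
 T(x,\zeta)&=\max\bigl\{-2,\min\{2,\,1-x,\,\psi(x+\zeta)\}\bigr\},\\
 \psi(b)&=-b+(1-\lambda)b_++\lambda(b-\tfrac12)_+.
\end{align*}
It is piecewise affine, nonincreasing, and $1$-Lipschitz in each argument.
Hence $\Delta_\ell$ is $1$-Lipschitz in $x$, and
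$|\Delta_\ell(x)|\le\eta_\ell|U-V|/2$. The proof of Lemma~\ref{lem:tail}
gives~\eqref{eq:tail} on all of $\RR$, with $\alpha=2a/(2a-1)$. The direction
$d(x)=T(x,0)$ points toward zero, and
$|d(x)|\ge\frac\lambda2\min\{|x|,1\}$.

If $|x|,|\zeta|\le1/4$, then $T(x,\zeta)=-(x+\zeta)+(1-\lambda)(x+\zeta)_+$.
Write $b^O=x+\eta_\ell U$ and $b^E=x+\eta_\ell V$. Whenever $|x|$,
$\eta_\ell|U|$, and $\eta_\ell|V|$ are at most $1/4$, we obtain
\begin{equation}\label{eq:local}
 \Delta_\ell(x)=-\frac{1-\lambda}2\min\{|b^O|,|b^E|\}\,\one\{b^Ob^E<0\}.
\end{equation}

Let $Y^J(x)$ be $\widetilde d(x)$ with the correction dropped when $L\ge J$.
Its mean telescopes to $d_J(x)=\EE T(x,\eta_JU)$, which is $1$-Lipschitz. For
$\nu\ge2$, a geometric sum gives
\begin{equation}\label{eq:capped}
 |d_J(x)-d(x)|\le\eta_J,\qquad
 \EE|Y^J(x)|^\nu\le K_\nu\,\eta_J^\nu\pi_J^{1-\nu}.
\end{equation}
We use the Burkholder--Rosenthal inequality~\cite{burk}: for martingale
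differences $X_i$ and $\nu\ge2$,
\begin{equation}\label{eq:rosenthal}
 \EE\max_j\Bigl|\sum_{i\le j}X_i\Bigr|^\nu
 \le K_\nu\,\EE\Bigl(\sum_i\EE[X_i^2\mid\FF_i]\Bigr)^{\nu/2}
   +K_\nu\sum_i\EE|X_i|^\nu.
\end{equation}

\begin{lemma}[Returns to the boundary]\label{lem:return}
For every $t\in(0,1]$, $\liminf_k\PP(|x_k|\ge t)=0$. If $p\le p_*$, then
almost surely there is an integer $A$ such that
\begin{equation}\label{eq:return}
 \sum_k\gamma_kr_k^q\,\one\{|x_k|<Ar_k\}=\infty.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\sigma\in(1,\alpha)$ and let $\Phi_k(x)=(x^2+r_k^2)^{\sigma/2}$. Since
$|\Phi_k''(x)|\le K\max\{|x|,r_k\}^{\sigma-2}$,
\[
 \Phi_k(x+u)-\Phi_k(x)-\Phi_k'(x)u
 \le Kr_k^\sigma\min\{|u/r_k|^2,|u/r_k|^\sigma\}.
\]
For $u=\gamma_k\widetilde d(x)$, the tail bound shows that the right side has
mean at most $Kr_k^\sigma(\gamma_k/r_k)^\alpha=K\gamma_kr_k^\sigma$. Also
$\Phi_k'd\le0$ everywhere, and $\Phi_k'(x)d(x)\le-ct^\sigma$ when $|x|\ge t$
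and $r_k\le t\le1$. Because $\Phi_{k+1}\le\Phi_k$, we get for such $t$
\begin{equation}\label{eq:drift}
 c\gamma_kt^\sigma\PP(|x_k|\ge t)
 \le\EE\Phi_k(x_k)-\EE\Phi_{k+1}(x_{k+1})+K\gamma_kr_k^\sigma.
\end{equation}
The expectations are finite because $\sigma<\alpha$. Summing with $t$ fixed
proves the first claim.

For the second, take $t=Ar_k$ for large $k$, multiply~\eqref{eq:drift} by the
decreasing sequence $r_k^{q-\sigma}$, and sum by parts:
\[
 \sum_{k\le N}\gamma_kr_k^q\,\PP(|x_k|\ge Ar_k)
 \le K_A+KA^{-\sigma}\sum_{k\le N}\gamma_kr_k^q.
\]
Here $\gamma_kr_k^q=\gamma_k^{1/p_*}$ is not summable. If~\eqref{eq:return}
fails for $A$, the weighted proportion of indices with $|x_k|\ge Ar_k$ tends
to one. By Fatou's lemma, this has probability at most $KA^{-\sigma}$. Let
$A\to\infty$.
\end{proof}

\subsection{Visits to a small neighborhood of the kink}

Both estimates below use the same decomposition. A nonzero correction at a
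high level gives the next iterate a density. The later steps at low levels
are increasing maps that do not distort lengths much.

\begin{lemma}[Upper bound for visits]\label{lem:upper}
Fix $0<\epsilon<1/4$ and put $N_k=\lfloor\gamma_k^{-1+\epsilon}\rfloor$. Let
$E_k$ be the event that $|x_j|\le1/4$ for $k-N_k\le j\le k$. For all large
$k$ and all $h>0$,
\[
 \PP(E_k,\ |x_k|\le h)\le Kh\gamma_k^{-1/(2a)-3\epsilon}+K\gamma_k^3.
\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_k$ and $N=N_k$. The stepsizes in the window
$k-N\le j<k$ lie in $[\gamma,2\gamma]$. Choose $J$ with
$\pi_J\asymp\gamma^{1-2\epsilon}$, and put $\eta=\eta_J\ge c\gamma^{1/(2a)}$.
The claim is trivial for $h>\eta/4$, so assume $h\le\eta/4$. Call a level high
if it is at least $J$. Outside an event of probability
$KNe^{-c/\eta^2}\le K\gamma^3$, formula~\eqref{eq:local} applies on $E_k$ to
every high correction in the window.

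\paragraph{Some high correction is nonzero.}
The maps $\Psi_j(x)=x+\gamma_jY_j^J(x)$ are independent increasing bijections
of $\RR$. The Lipschitz constant of $\Psi_j^{-1}$ is at most
$1+2\gamma_j(1+\one\{L_j<J\}/\pi_{L_j})$, whose mean is $1+2\gamma_j(1+J)$.
Define $I_k=[-h,h]$ and $I_j=\Psi_j^{-1}(I_{j+1})$. Since $N\gamma J\to0$, we
have $\EE|I_j|\le Kh$ throughout the window.

If step $j$ has the last nonzero high correction and $|x_k|\le h$, then
$x_{j+1}\in I_{j+1}$. This interval is independent of $\FF_{j+1}$. Apart from
its atom at zero, the law of the right side of~\eqref{eq:local} has density at
most $K/\eta_\ell$. The total probability of this case is therefore at most
\[
 KN\sum_{\ell\ge J}\pi_\ell\,\frac{h\pi_\ell}{\gamma\eta_\ell}
 \le\frac{KhN\pi_J^2}{\gamma\eta}
 \le Kh\gamma^{-1/(2a)-3\epsilon}.
\]

\paragraph{All high corrections vanish.}
Let $M^*$ be the largest absolute partial sum of
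$\gamma_j(Y_j^J(x_j)-d_J(x_j))$ in the window. By~\eqref{eq:capped}
and~\eqref{eq:rosenthal},
\[
 \EE(M^*/\eta)^\nu
 \le K_\nu\bigl(\gamma^{3\epsilon\nu/2}+\gamma^{2\epsilon\nu-\epsilon}\bigr).
\]
Taking $\nu$ large gives $\PP(M^*>\eta/8)\le K\gamma^3$.

Suppose $M^*\le\eta/8$, $|x_k|\le h$, and all high corrections vanish. Since
$|d_J(x)|\le|x|+\eta$, the maximum $X$ of $|x_j|$ over the window satisfies
$X\le\eta/2+2N\gamma(X+\eta)$. Hence $X\le\eta$ for large $k$. But whenever
$|x_j|\le\eta$, formula~\eqref{eq:local} gives a nonzero correction at level
$J$ with conditional probability at least $c\pi_J$. This case thus has
probability at most $(1-c\pi_J)^N\le\exp(-c\gamma^{-\epsilon})\le K\gamma^3$.
\end{proof}

\begin{lemma}[Lower bound for large jumps]\label{lem:lower}
Fix $A,R\ge1$ and suppose $p<1$. There is $c>0$ such that, for all large $n$,
on the event $|x_n|<Ar_n$,
\[
 \PP\bigl(|x_k|\ge R\text{ for some }n<k\le n+1/\gamma_n\mid\FF_n\bigr)
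 \ge cr_n^q.
\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_n$, $r=r_n$, and $N=\lfloor10^{-3}/\gamma\rfloor$. On
$[n,n+3N]$ we have $\gamma_j/\gamma\to1$ uniformly. For a large constant
$\Gamma\ge4$, let $J$ be the last level with $\pi_J\ge\Gamma\gamma$. Put
\[
 \eta=\eta_J\asymp\Gamma^{1/(2a)}r,\qquad v=d_J(0),\qquad u=10^{-3}v.
\]
The local form of $T$ gives $v/\eta\to(1-\lambda)/\sqrt{2\pi}$. We take
$\Gamma$ so large that $Ar\le u/10$. Note that $\gamma=o(u)$ as $n\to\infty$.

Let $\Psi_i$ be independent copies of the update maps at the steps $i$, with
the level conditioned on $L<J$. They are increasing bijections of $\RR$. Set
$P=\PP(L\ge J)\asymp\Gamma\gamma$.

\paragraph{Motion under the low levels.}
The conditioned direction has mean $d_J(x)+O(P)$, which is within $|x|+u$ of
$v$ for large $n$. Its second moment is at most $K\eta^2/\pi_J$. Start a
trajectory $X_{i+1}=\Psi_i(X_i)$ at an index $j\ge n$, with $|X_j|\le3u$.
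Up to index $n+3N$, its martingale part has second moment at most
$K\eta^2/\Gamma$, where $K$ does not depend on $\Gamma$. Fix $\Gamma$ large
enough that, by Doob's inequality, this part stays within $u/50$ of zero with
probability at least $0.99$.

On that event, $e=\max_i|X_i-X_j-vt_{j,i}|$ satisfies
$e\le0.003(7u+e)+u/50$. Therefore
\begin{equation}\label{eq:flow}
 \PP\bigl(|X_i-X_j-vt_{j,i}|\le u/20\text{ for }j\le i\le n+3N\bigr)\ge0.99.
\end{equation}
From here on, constants may depend on $A$, $R$, and $\Gamma$.

\paragraph{Lengths of preimages.}
We claim that, for every nondegenerate interval $I\subset[-1/8,1/8]$,
\begin{equation}\label{eq:preimage}
 \EE\bigl[\,|I|/|\Psi_i^{-1}(I)|\,\bigr]\le1+K\gamma.
\end{equation}
By Jensen's inequality, it suffices to prove
$\EE\Psi_i'(\Psi_i^{-1}(y))\le1+K\gamma$ for $|y|\le1/8$, where primes denote
right derivatives in $x$. Let $y_\ell$ be the preimage of $y$ when the level
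is $\ell$. Since $T'\le0$,
\[
 \EE\Psi_i'(\Psi_i^{-1}(y))
 \le1+\frac{\gamma_i}{1-P}\sum_{\ell<J}\EE\Delta_\ell'(y_\ell).
\]
At the fixed point $y$ the sum telescopes:
$\sum_{\ell<J}\EE\Delta_\ell'(y)=\EE T'(y,\eta U)-\EE T'(y,U)\le1$. As
$|\Delta_\ell'|\le1$, it remains to bound
$\sum_{\ell<J}\PP(\Delta_\ell'(y_\ell)\ne\Delta_\ell'(y))$.

The events $\eta_\ell\max\{|U|,|V|\}>1/4$ have summable probabilities. Outside
them,
\[
 |y_\ell-y|\le2\gamma+\frac{\gamma\eta_\ell|U-V|}{2\pi_\ell}\le\frac18,
\]
and the derivatives can differ only if one of $-\eta_\ell U$, $-\eta_\ell V$,
and $-\eta_\ell(U+V)/2$ lies between $y$ and $y_\ell$. Given $U-V$, each of
these three points is Gaussian with variance $\eta_\ell^2/2$. The probability
is thus at most $K(\gamma/\eta_\ell+\gamma/\pi_\ell)\le K\gamma/\pi_\ell$.
The sum over $\ell<J$ is bounded, which proves~\eqref{eq:preimage}.

\paragraph{Reaching the kink.}
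Let $\ell_*$ be the least level with
$\gamma\eta_{\ell_*}/\pi_{\ell_*}\ge8R/(1-\lambda)$, and put
$h=\eta_{\ell_*}$. Then
\begin{equation}\label{eq:h}
 h\asymp\gamma^{1/(2a-1)}=o(u),\qquad\pi_{\ell_*}\asymp\gamma h,
\end{equation}
and $\ell_*>J$ for large $n$. Fix $n+N\le j<n+2N\le k<n+3N$. Condition on the
event that $L_j=J$ and all other levels in $[n,k)$ are below $J$. This event
has probability at least $\pi_J(1-P)^{3N}\ge c\gamma$, and the steps remain
independent under the conditioning.

By~\eqref{eq:flow}, $x_j\in[u/2,3u]$ with probability at least $0.99$. Given
such an $x_j$ and the single-sample term of step $j$, the law of $x_{j+1}$
dominates $c/r$ times Lebesgue measure on $[-3u,u/4]$. Indeed,
by~\eqref{eq:local}, each point of this interval is reached by a value
$b^O=t\in(0,K\eta]$ together with any $b^E\in[-t-\eta,-t]$. These choices
involve only bounded values of $U$ and $V$.

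Set $I_k=[-h,h]$ and $I_i=\Psi_i^{-1}(I_{i+1})$ for $j<i<k$. Consider the
trajectories started at $-3u$ and $u/4$ at index $j+1$. By~\eqref{eq:flow},
with probability at least $0.98$ they stay in $[-1/8,1/8]$ and end on opposite
sides of $I_k$. By monotonicity, every $I_i$ then lies between them.
Iterating~\eqref{eq:preimage} backward gives
\[
 \EE\Bigl[\frac{|I_k|}{|I_{j+1}|}\,
 \one\{I_i\subset[-1/8,1/8]\text{ for }j<i\le k\}\Bigr]
 \le(1+K\gamma)^{2N}\le K.
\]
Thus, with probability at least $1/2$, the interval $I_{j+1}$ lies in
$[-3u,u/4]$ and has length at least $ch$. It is independent of $x_{j+1}$.
Hence $|x_k|\le h$ with conditional probability at least $ch/r$.

\paragraph{The jump.}
Suppose $|x_k|\le h$, $L_k=\ell_*$, $U\in[2,3]$, and $V\in[-3,-2]$.
Then~\eqref{eq:local} gives $|\Delta_{\ell_*}|\ge(1-\lambda)h/2$, so
$|x_{k+1}|\ge R$ for large $n$. The events constructed for different pairs
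$(j,k)$ are disjoint, because $j$ and $k$ are the first two steps from $n$ on
with level at least $J$. By~\eqref{eq:h}, their total probability is at least
\[
 cN^2\cdot\gamma\cdot\frac hr\cdot\pi_{\ell_*}
 \ge\frac{ch^2}r\ge c\gamma^{2/(2a-1)-1/(2a)}=cr^q.\qedhere
\]
\end{proof}

\subsection{Almost-sure convergence and divergence}

\begin{theorem}[Exact threshold at the feasibility boundary]\label{th:kink}
Apply~\eqref{eq:alg} to problem~\eqref{eq:scalar}, with $\beta=2$, $\rho=1/2$,
$0<\lambda<1$, $Q_x=1$, the geometric level law with $a>1$, and power
stepsizes with $0<p\le1$. From any start, almost surely,
\[
 x_k\to0\quad\text{if }p>\frac{4a^2-2a}{4a^2+1},\qquad
 \limsup_k|x_k|=\infty\quad\text{if }p\le\frac{4a^2-2a}{4a^2+1}.
\]
In particular, convergence holds for every $p\in(1/2,1]$ if and only if
$a\le(1+\sqrt2)/2$.
\end{theorem}
\begin{proof}
The last assertion follows from the first, since $p_*\le1/2$ is equivalent to
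$4a^2-4a-1\le0$.

\paragraph{Divergence.}
Let $p\le p_*$ and fix integers $A,R\ge1$. Let $\tau_1$ be the first index in
the range of Lemma~\ref{lem:lower} with $|x_k|<Ar_k$. Let $\tau_{i+1}$ be the
first such index larger than $\tau_i+1/\gamma_{\tau_i}$. Since $\gamma_k$ and
$r_k$ decrease,
\[
 \sum_{k\ge\tau_1}\gamma_kr_k^q\,\one\{|x_k|<Ar_k\}
 \le2\sum_{i:\tau_i<\infty}r_{\tau_i}^q.
\]
On the event~\eqref{eq:return}, the right side is infinite.
Lemma~\ref{lem:lower} and the conditional Borel--Cantelli lemma for
$(\FF_{\tau_i})$ then give $|x_k|\ge R$ infinitely often. By
Lemma~\ref{lem:return}, \eqref{eq:return} holds almost surely for some $A$.
Since $R$ is arbitrary, the run is unbounded.

\paragraph{Convergence: three almost-sure properties.}
Let $p>p_*$. Choose $\epsilon\in(0,1/4)$ with $p(1/p_*-6\epsilon)>1$, and
levels $J_k$ with
\[
 \gamma_k\eta_{J_k}/\pi_{J_k}\asymp\gamma_k^\epsilon,
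 \qquad\text{that is,}\qquad
 \eta_{J_k}\asymp\gamma_k^{(1-\epsilon)/(2a-1)}.
\]

First, let $B_k$ be the event that $E_k$ holds and step $k$ has a nonzero
correction at a level $L_k\ge J_k$. By~\eqref{eq:local}, this requires
$|x_k|\le\eta_{J_k}\max\{|U|,|V|\}$. The variables $L_k,U,V$ are independent
of each other and of $\FF_k$. Lemma~\ref{lem:upper} and~\eqref{eq:identity}
give
\[
 \PP(B_k)\le K\pi_{J_k}\eta_{J_k}\gamma_k^{-1/(2a)-3\epsilon}+K\gamma_k^3
 \le K\gamma_k^{1/p_*-6\epsilon}.
\]
These probabilities are summable, so only finitely many $B_k$ occur.

Second, put $X_k=\gamma_k(Y_k^{J_k}(x_k)-d_{J_k}(x_k))$. By~\eqref{eq:capped},
$\EE[|X_k|^\nu\mid\FF_k]\le K_\nu\gamma_k^{1+\epsilon(\nu-1)}$. Hence
\eqref{eq:rosenthal} gives
\[
 \EE\max_{j:\,t_{i,j}\le2}\Bigl|\sum_{k=i}^{j-1}X_k\Bigr|^\nu
 \le K_\nu\gamma_i^{\epsilon\nu/2}.
\]
For large $\nu$ this is summable in $i$, so these maxima tend to zero almost
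surely. This is the noise condition of Kushner and Clark~\cite{kc}.

Third, Lemma~\ref{lem:return} provides indices $n\to\infty$ along which
$\PP(|x_n|\ge1/16)\to0$. The next $2N_n$ steps have expected total length at
most $KN_n\gamma_n\to0$. For $k=n+2N_n$ we have $N_k\le2N_n$ when $n$ is
large. By Fatou's lemma, almost surely infinitely many $k$ satisfy
$|x_j|\le1/8$ for all $k-N_k\le j\le k$.

\paragraph{Convergence: the pathwise argument.}
Fix a path with these three properties, and a late index of the third kind.
The sequence $k-N_k$ is eventually nondecreasing. From the chosen index on,
$E_k$ therefore holds until the path leaves $[-1/4,1/4]$, and all corrections
at levels $L_k\ge J_k$ vanish. Up to and including the exit index,
\begin{equation}\label{eq:ode}
 \Bigl|x_j-x_i-\sum_{k=i}^{j-1}\gamma_kd(x_k)\Bigr|\le\omega_i(1+t_{i,j}),
 \qquad\omega_i\to0,
\end{equation}
by the second property and~\eqref{eq:capped}.

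Fix $0<t\le1/8$. A passage from $x_i\le t$ to $x_j>2t$, with the intermediate
iterates in $(t,2t]$, would imply
\[
 t<3\gamma_i-\tfrac12\lambda t\,t_{i,j}+\omega_i(1+t_{i,j}).
\]
This is impossible for late $i$, and the same holds on the negative side.
Taking $t=1/8$ shows that the path never leaves $[-1/4,1/4]$.

By~\eqref{eq:ode}, the steps tend to zero, and the path can remain neither
above $t$ nor below $-t$ forever. It thus visits $[-t,t]$ infinitely often and
eventually stays in $[-2t,2t]$. Since $t$ is arbitrary, $x_k\to0$.
\end{proof}

\begin{remark}[Growing caps]
If the corrections at levels $L_k\ge J_k$ are discarded, then~\eqref{eq:ode}
holds on the whole line for every $p\in(0,1]$. The last argument then gives
almost-sure convergence on problem~\eqref{eq:scalar}. The divergence in
Theorem~\ref{th:kink} is therefore caused by the rare levels that make the
direction exactly unbiased.
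\end{remark}

\section{Conclusions}

The antithetic rate condition can be removed from the convergence theory of
ghost stochastic approximation if the stepsizes decay faster. For power
stepsizes, the exact requirement for local convergence is $p>1-1/(4a)$ under
MFCQ and $p>1-1/(2a)$ under LICQ. Square summability is insufficient even on
the strongly convex scalar problem~\eqref{eq:scalar}, where LICQ and strict
complementarity hold. With $a=3/2$, its iterates are almost surely unbounded
for $1/2<p\le3/5$.

Two questions remain. We have not shown that the stepsize condition is needed
in the first part of Theorem~\ref{th:conv}, which is conditional on
boundedness. We also do not know whether $p_*$ is the threshold for general
nondegenerate problems with several active noisy constraints.

\end{document}
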